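# Effective Gains Determine Probabilistic Ultimate Bounds up to Universal Constants for Saturated Diffusions with Compatible Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract. In this paper, we prove that replacing each saturating actuator by a self-consistent effective gain predicts the steady state of a class of saturated loops up to universal constants. The loops run in continuous time with nondegenerate Brownian noise and symmetric saturation. Their gain satisfies an algebraic compatibility condition, which can be met for every stable plant. The true covariance lies between $2/\pi$ and $9/4$ times the predicted one, and $2/\pi$ is optimal. A convex program gives the smallest steady-state tightening of a linear chance constraint, up to a universal factor, at every violation level $\varepsilon\le 1/4$. No constant depends on the dimension, the number of actuators, the open-loop rate or the noise intensity. Asymptotic versions are given for lightly damped, weakly actuated discrete-time plants.**

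## I. Introduction

Stochastic model predictive control enforces chance constraints by subtracting a probabilistic reachable set (PRS) or probabilistic ultimate bound (PUB) of the tracking error from the state constraints. Under unbounded noise the error feedback saturates, and one needs to know how much of its effect survives.

Contraction metrics give PRS for inputs applied in open loop [4]. Karam, Tacchi-Bénard and Fiacchini [1] embed the saturated loop in a polytope of linear modes and propose an effective contraction rate between the open-loop and unsaturated rates. Their improvement is stated only when the open-loop moment bound fits inside the region of linearity. Later work develops a predictive controller [2] and polynomial certificates [3]. These are outer bounds, with no guarantee on their conservatism. An older form of the same idea is statistical linearization [5], [6], which replaces each saturation by the probability that it is inactive under a Gaussian model. The rigorous error estimates that we know for such approximations require a contraction condition [7], a finite horizon [8] or a nearly Gaussian law [9].

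This work bounds the error of the effective gains from both sides, however strongly the actuators saturate. We consider continuous-time loops with Brownian noise and symmetric saturation, under a compatibility condition of the kind studied by Liberzon and Brockett [10]. Their stationary density is known up to normalization, but its covariance and quantiles are high-dimensional integrals. We show that the true covariance $\Sigma$ and the predicted covariance $\hat\Sigma$ satisfy

$$\tfrac{2}{\pi}\hat\Sigma\preceq\Sigma\preceq\tfrac94\hat\Sigma .$$

We then obtain matching exponential bounds on the probability of every half-space, and the smallest ellipsoidal PUB of any given shape up to a universal factor. For reversible loops, the effective contraction rate agrees with the true spectral gap up to a universal factor. We know of no earlier dimension-free, two-sided guarantee for statistical linearization under strong saturation.

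Some structure is necessary: a common quadratic Lyapunov function, as assumed in [1], does not bound the error. The discrete-time model of [1] is treated only in a limit of light damping and weak actuation, for a fixed noise law. In that limit we also prove a one-sided bound without compatibility, for nonresonant modes and dissipative gains.

The proofs use the Gaussian mixture of Brydges and Spencer [11], a comparison argument of Sellke [12], and the contraction with which Cohen and Peng [13] compute Lewis weights. The new step is a set of self-consistent inequalities for the Fisher information, the covariance and the exponential tilts. They measure each actuator at its own closed-loop scale, whereas [12] compares with independent mixing variables.

### A. Notation

The rows of $K$ are $K_i$, the columns of $B$ are $B_{(i)}$, and $\preceq$ is the semidefinite order. We write $\mathscr E(P,r)=\{x: x^\top Px\le r\}$ and $\delta_{\mathcal S}(a)=\sup_{x\in\mathcal S}a^\top x$. The saturation $\varphi(y)=\operatorname{sign}(y)\min\{|y|,1\}$ acts componentwise, and $h(y)=y\varphi(y)-\varphi(y)^2/2$ is its primitive. The variable $g$ is standard normal and $\kappa=\sqrt{2/\pi}$, so that $\mathbb E|g|=\kappa$ and $\mathbb E|g|^3=2\kappa$. The symbols $c_0,C_0$ denote positive universal constants that may change between occurrences.

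## II. Preliminaries

This section introduces the sets to be estimated and the class of loops considered.

### A. Definitions

**Definition 1 (Probabilistic Reachable Set).** A set $\mathcal R$ is a time-invariant PRS of violation level $\varepsilon$ if $e_0=0$ implies $\Pr\{e_t\in\mathcal R\}\ge1-\varepsilon$ for all $t\ge0$.

**Definition 2 (Probabilistic Ultimate Bound, [14]).** A set $\mathcal R$ is a PUB of violation level $\varepsilon$ if, for every $e_0$, the same inequality holds for all sufficiently large $t$.

### B. Problem Statement

Consider the error dynamics

$$de_t=\big(Ae_t+B\varphi(Ke_t)\big)\,dt+dw_t, \tag{1}$$

where $e_t\in\mathbb R^n$, the gain $K\in\mathbb R^{m\times n}$ has nonzero rows, and $w_t$ is a Brownian motion with covariance $tW$, $W\succ0$. They arise when a plant with input matrix $B_0$ receives $u=v+D\varphi(Ke)$, with $D\succ0$ diagonal and $B=B_0D$. The hard constraint $\|u\|_\infty\le1$ then holds for every nominal input with $|v_i|\le1-D_{ii}$.

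**Assumption 1 (Compatibility).** There are matrices $M$, $Q=Q^\top\succeq0$ and $\Gamma=\operatorname{diag}(\gamma_i)\succ0$ such that

$$M+M^\top=W,\qquad A=-MQ,\qquad B=-MK^\top\Gamma,\qquad Q+K^\top\Gamma K\succ0 .$$

**Remark 1.** For a stable plant, this assumption restricts only the gain. Let $A$ be Hurwitz, discard any zero column of $B$, and solve $A\Sigma_0+\Sigma_0A^\top+W=0$. For every diagonal $\Gamma\succ0$, the assumption holds with

$$Q=\Sigma_0^{-1},\qquad M=-A\Sigma_0,\qquad K=\Gamma^{-1}(A^{-1}B)^\top\Sigma_0^{-1}. \tag{2}$$

It also covers networks of integrators. If $A=0$ and $\operatorname{rank}B=n$, take $Q=0$, $M=W/2$ and $K=-2\Gamma^{-1}B^\top W^{-1}$.

Under Assumption 1, the drift of (1) is $-M\nabla V$, where

$$V(x)=\tfrac12x^\top Qx+\sum_i\gamma_ih(K_ix).$$

Let $\mu$ be the even log-concave law with density proportional to $e^{-V}$. Its probability flux is $(M-W/2)\nabla\mu$, which has zero divergence because $M-W/2$ is skew. Hence $\mu$ is stationary [15, Thm. 4.9.17]. Since $W\succ0$, the law of $e_t$ converges to $\mu$ in total variation from every initial state [16]. We write $\Sigma$ for the covariance of $\mu$ and set $y_i=K_ix$. The steady-state probability that actuator $i$ is unsaturated is $p_i=\mu\{|y_i|\le1\}$.

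Let $N(s)=\Pr\{\sqrt s\,|g|\le1\}$. The *effective gains* $\Theta=\operatorname{diag}(\theta_i)$ and the *effective covariance* $\hat\Sigma\succ0$ are defined by

$$\hat A=A+B\Theta K,\qquad \hat A\hat\Sigma+\hat\Sigma\hat A^\top+W=0,\qquad \theta_i=N(\hat s_i),\qquad \hat s_i=K_i\hat\Sigma K_i^\top. \tag{3}$$

Thus $\hat A$ is the mean of the saturation modes $A_{\mathscr J}=A+\sum_{i\in\mathscr J}B_{(i)}K_i$ of [1] when each $i$ belongs to $\mathscr J$ with probability $\theta_i$. Our goal is to estimate $\mu$ from (3).

## III. Probabilistic Ultimate Bound Synthesis

We first solve (3), then bound the covariance, and then treat arbitrary violation levels. Assumption 1 is in force in Sections III-A to III-C.

### A. Computation of the Effective Gains

**Lemma 1.** *The function $N(s)$ decreases, $\sqrt s\,N(s)$ increases, and*

$$(1+\pi s/2)^{-1/2}\le N(s)\le\kappa\,(s+1/3)^{-1/2}. \tag{4}$$

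*Proof.* With $u=s^{-1/2}$, we have $N(s)=\kappa\int_0^ue^{-t^2/2}dt$, which gives both monotonicity claims. The upper bound follows by integrating $e^{-t^2/2}\le(1+t^2/3)^{-3/2}$.

For the lower bound, the function $\int_0^ue^{-t^2/2}dt-u(1+\kappa^2u^2)^{-1/2}$ vanishes at $0$ and at $\infty$. Its derivative has the sign of $3\log(1+\kappa^2u^2)-u^2$, which is first positive and then negative. The function is therefore nonnegative. ∎

**Proposition 1.** *Equations (3) have a unique solution, and $\hat\Sigma$ is the fixed point of*

$$T(S)=\Big(Q+\sum_i\gamma_iN(K_iSK_i^\top)K_i^\top K_i\Big)^{-1}. \tag{5}$$

*The map $T$ contracts by a factor $1/2$ in the Thompson metric $d_T(S,S')=\min\{\log t: t^{-1}S'\preceq S\preceq tS'\}$.*

*Proof.* For $\Theta\succ0$, we have $\hat A=-M(Q+K^\top\Gamma\Theta K)$. The Lyapunov equation in (3) thus has the positive definite solution $(Q+K^\top\Gamma\Theta K)^{-1}$. So $\hat A$ is Hurwitz, that solution is unique, and (3) is equivalent to $\hat\Sigma=T(\hat\Sigma)$.

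If $S\preceq tS'$ with $t\ge1$, Lemma 1 gives $N(K_iSK_i^\top)\ge t^{-1/2}N(K_iS'K_i^\top)$. Hence $T(S)\preceq\sqrt t\,T(S')$. The metric is complete, so Banach's theorem applies. ∎

As for Lewis weights [13], each iteration costs one matrix inversion and halves the error. The $2^m$ saturation modes are never enumerated.

### B. Two-Sided Covariance Bounds

The lower bound comes from the Fisher information of $\mu$.

**Proposition 2.** *We have $\Sigma\succeq\frac2\pi\hat\Sigma$. Moreover, $\mu\{|y_i+u|\le1\}\le\frac\pi2\theta_i$ for all $i$ and all $u\in\mathbb R$.*

*Proof.* Integration by parts under $\mu$ gives $\mathbb E\nabla V=0$, $\mathbb E[x\nabla V^\top]=I$ and

$$\mathcal I:=\mathbb E[\nabla V\nabla V^\top]=\mathbb E\nabla^2V=Q+\sum_i\gamma_ip_iK_i^\top K_i. \tag{6}$$

In particular, the Cramér–Rao bound $\Sigma\succeq\mathcal I^{-1}$ holds.

Fix $i$, and put $s_i=K_i\mathcal I^{-1}K_i^\top$ and $\xi=\mathcal I^{-1}K_i^\top/s_i$. Then $K_i\xi=1$ and $\xi^\top\mathcal I\xi=1/s_i$. Let $F$ be the distribution function of $y_i$. Integration by parts along $\xi$ and the Cauchy–Schwarz inequality yield

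$$F'(t)=\operatorname{Cov}\big(\mathbf 1_{\{y_i>t\}},\,\xi^\top\nabla V\big)\le\sqrt{F(t)(1-F(t))/s_i}.$$

Thus $\arcsin(2F-1)$ has slope at most $s_i^{-1/2}$. Since $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$, it follows that

$$\mu\{|y_i+u|\le1\}\le\sin\min\{s_i^{-1/2},\pi/2\}\le N(s_i)/\kappa. \tag{7}$$

Let $t$ be the least number with $\mathcal I\preceq t\hat\Sigma^{-1}$, and suppose $t\ge1$. Then $s_i\ge\hat s_i/t$, so $N(s_i)\le\sqrt t\,\theta_i$. By (6) and (7), $\mathcal I\preceq(\sqrt t/\kappa)\hat\Sigma^{-1}$, which forces $t\le\sqrt t/\kappa$. In all cases, therefore, $\mathcal I\preceq\frac\pi2\hat\Sigma^{-1}$. This proves the first claim. It also gives $N(s_i)\le\theta_i/\kappa$, and (7) yields the second claim. ∎

For the upper bound we pass to a smoother law. Put $\rho(y)=\sqrt{1+y^2}$, and let $\tilde\mu$ have density proportional to $\exp\big(-\frac12x^\top Qx-\sum_i\gamma_i\rho(y_i)\big)$. The Laplace transform of the Lévy distribution gives, as in [11],

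$$e^{-\gamma_i\rho(y)}=\int_0^\infty e^{-\tau y^2/2}\nu_i(\tau)\,d\tau,\qquad \nu_i(\tau)=\frac{\gamma_i}{\sqrt{2\pi\tau^3}}\,e^{-\tau/2-\gamma_i^2/(2\tau)}. \tag{8}$$

Hence $\tilde\mu$ is the $x$-marginal of the law of $(x,\tau)$ with density proportional to

$$e^{-x^\top H(\tau)x/2}\prod_i\nu_i(\tau_i),\qquad H(\tau)=Q+\sum_i\tau_iK_i^\top K_i.$$

Write $\tilde{\mathbb E}$ for expectation under this law. Given $\tau$, the vector $x$ is centered Gaussian with covariance $C=H(\tau)^{-1}$. Let $\Lambda(a)=\log\tilde{\mathbb E}e^{a^\top x}$. When $\Lambda(a)<\infty$, write $\tilde{\mathbb E}_a$ for expectation under the joint law reweighted by $e^{a^\top x-\Lambda(a)}$.

The next lemma is an instance of Sellke's inequality [12, Thm. 2.7], whose argument we recall.

**Lemma 2.** *For all $a\in\mathbb R^n$ and $r\ge0$, $\ \mu\{|a^\top x|\le r\}\ge\tilde\mu\{|a^\top x|\le r\}$.*

*Proof.* Since $h'\ge\rho'$ on $[0,\infty)$, the density $\chi=d\mu/d\tilde\mu$ is a product of bounded nonincreasing functions of the $|y_i|$. It is therefore a positive mixture of indicators of symmetric convex sets. Let $f$ be the indicator of the slab $\{|a^\top x|\le r\}$.

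By the Khatri–Šidák inequality, a symmetric slab and a symmetric convex set are positively correlated under a centered Gaussian law. So $\tilde{\mathbb E}[f\chi\,|\,\tau]\ge\tilde{\mathbb E}[f\,|\,\tau]\,\tilde{\mathbb E}[\chi\,|\,\tau]$. Both factors increase in each $\tau_i$ by Anderson's inequality.

The density of $\tau$ is proportional to $\det H(\tau)^{-1/2}\prod_i\nu_i(\tau_i)$. Its logarithm has mixed derivatives $\frac12(K_iCK_j^\top)^2\ge0$. The FKG inequality thus makes increasing functions of $\tau$ positively correlated, and $\tilde{\mathbb E}[f\chi]\ge\tilde{\mathbb E}f$. ∎

Both of our upper bounds rest on the following inequality, which eliminates the mixing variables.

**Lemma 3.** *Fix $a\in\mathbb R^n$, and let $\mathbb E_*$ be either $\tilde{\mathbb E}$ or, when defined, $\tilde{\mathbb E}_a$. Put*

$$b_i=K_iCa,\qquad c_i=K_iCK_i^\top,\qquad \beta_i=b_i/c_i,\qquad z=\mathbb E_*[Ca].$$

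*If a function $F\ge0$ satisfies $\mathbb E_*[F(y_i,\beta_i)\,|\,\tau]=b_i^2$ for all $i$, then*

$$a^\top z\ge z^\top Qz+\sum_i\gamma_i\,\mathbb E_*\frac{F(y_i,\beta_i)}{\rho(y_i)}. \tag{9}$$

*Proof.* From $C=CHC$, we get

$$a^\top Ca=(Ca)^\top Q(Ca)+\sum_i\tau_ib_i^2. \tag{10}$$

We have $\partial b_i/\partial\tau_i=-c_ib_i$ and $\partial c_i/\partial\tau_i=-c_i^2$, so $\beta_i$ does not depend on $\tau_i$. Given $x$, the $\tau_i$ are independent under either law. Differentiating (8) with respect to $y^2/2$ shows that their conditional means are $\gamma_i/\rho(y_i)$. Therefore

$$\mathbb E_*[\tau_ib_i^2]=\mathbb E_*[\tau_iF(y_i,\beta_i)]=\gamma_i\,\mathbb E_*[F(y_i,\beta_i)/\rho(y_i)].$$

Take expectations in (10) and apply Jensen's inequality to the term in $Q$. ∎

**Proposition 3.** *Let $0<\alpha\le1$, and define $\tilde\mu$ with weights $\gamma_i'\in[\alpha\gamma_i,\gamma_i]$ in place of $\gamma_i$, keeping $\hat\Sigma$ unchanged. Its covariance satisfies $\tilde\Sigma\preceq\frac{9}{4\alpha^2}\hat\Sigma$.*

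*Proof.* Apply Lemma 3 with the weights $\gamma_i'$, with $\mathbb E_*=\tilde{\mathbb E}$ and with $F(y,\beta)=\beta^2y^4/3$. Its hypothesis holds because $y_i=\sqrt{c_i}\,g$ with $g$ independent of $\tau$. Here $z=\tilde\Sigma a$, $\ \tilde{\mathbb E}b_i=K_iz$ and $\tilde s_i:=\tilde{\mathbb E}c_i=K_i\tilde\Sigma K_i^\top$. Two applications of the Cauchy–Schwarz inequality give

$$(2\kappa K_iz)^2=\big(\tilde{\mathbb E}[b_i|g|^3]\big)^2\le\tilde{\mathbb E}\Big[\frac{b_i^2g^4}{\rho(y_i)}\Big]\,\tilde{\mathbb E}[g^2\rho(y_i)],$$

$$\tilde{\mathbb E}[g^2\rho(y_i)]\le\Big(\mathbb E|g|^3\cdot\tilde{\mathbb E}\big[|g|(1+c_ig^2)\big]\Big)^{1/2}=2\kappa\sqrt{\tilde s_i+1/2}.$$

Since $F(y_i,\beta_i)=b_i^2g^4/3$ and $z$ is arbitrary, (9) yields

$$\tilde\Sigma^{-1}\succeq Q+\frac{2\kappa}{3}\sum_i\frac{\gamma_i'\,K_i^\top K_i}{\sqrt{\tilde s_i+1/2}}. \tag{11}$$

Let $t$ be the least number with $\tilde\Sigma\preceq t\hat\Sigma$. We may assume $t\ge3/2$. By (4), $\tilde s_i+1/2\le t(\hat s_i+1/3)\le t\kappa^2/\theta_i^2$. Thus (11) gives $\tilde\Sigma^{-1}\succeq\frac{2\alpha}{3\sqrt t}\hat\Sigma^{-1}$. Minimality forces $t\le3\sqrt t/(2\alpha)$, which is the claim. ∎

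Combining these results gives the first main theorem.

**Theorem 1.** *Let Assumption 1 hold. Then*

$$\frac2\pi\hat\Sigma\preceq\Sigma\preceq\frac94\hat\Sigma, \tag{12}$$

*and $\frac23\theta_i\le p_i\le\frac\pi2\theta_i$ for every actuator $i$.*

*Proof.* Lemma 2 implies $\Sigma\preceq\tilde\Sigma$, so (12) follows from Propositions 2 and 3. The upper bound on $p_i$ is part of Proposition 2. Lemma 2, (4) and Jensen's inequality give

$$p_i\ge\tilde{\mathbb E}N(c_i)\ge\big(1+\tfrac{9\pi}{8}\hat s_i\big)^{-1/2}\ge\tfrac{2\kappa}{3}\big(\hat s_i+\tfrac13\big)^{-1/2}\ge\tfrac23\theta_i. \qquad ∎$$

The true standard deviation of every linear output is thus between $0.79$ and $1.5$ times its prediction. Section IV shows that $2/\pi$ in (12) is optimal, and that $9/4$ cannot be replaced by a number below $4/\pi$.

**Remark 2.** A common Lyapunov function cannot replace Assumption 1. With $\theta=N(1)$, take

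$$A=\begin{bmatrix}-1&0\\-\theta&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}1&0\end{bmatrix},\qquad W=\operatorname{diag}(2,2\sigma^2).$$

Both $A$ and $A+BK$ have negative definite symmetric parts, and $\hat\Sigma=\operatorname{diag}(1,\sigma^2)$. The second coordinate is, however, also driven by $\varphi(y_1)-\theta y_1$. This adds to its variance a positive constant independent of $\sigma$, so $\Sigma_{22}/\hat\Sigma_{22}\to\infty$ as $\sigma\to0$.

**Remark 3.** If $M=M^\top$ and all $\hat s_i\ge1$, no bounded feedback can shrink the effective ellipsoid by much. Replace $\varphi(Ke_t)$ in (1) by any causal input with $\|u_t\|_\infty\le1$, and suppose that a stationary solution has second moment at most $c^2\hat\Sigma$, with $0<c\le1$. Itô's formula for $\frac12e^\top M^{-1}e$ and the bound $\theta_i\sqrt{\hat s_i}\ge N(1)$ give

$$n\le c^2\operatorname{Tr}(Q\hat\Sigma)+c\sum_i\gamma_i\sqrt{\hat s_i}\le\frac{c}{N(1)}\Big(\operatorname{Tr}(Q\hat\Sigma)+\sum_i\gamma_i\theta_i\hat s_i\Big)=\frac{cn}{N(1)}.$$

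Hence $c\ge N(1)>0.68$.

### C. Tight Sets at Every Violation Level

The covariance does not describe rare excursions, during which more actuators saturate. To capture them, we keep the saturation and insert the effective gains inside it:

$$\hat V(x)=\tfrac12x^\top Qx+\sum_i\frac{\gamma_i}{\theta_i}h(\theta_iK_ix),\qquad \mathcal S(\ell)=\{x:\hat V(x)\le\ell\}. \tag{13}$$

The function $\hat V$ is convex and coercive. It equals $\frac12x^\top\hat\Sigma^{-1}x$ near the origin, and satisfies $u^2\hat V(x)\le\hat V(ux)\le u\hat V(x)$ for $u\in[0,1]$.

**Proposition 4.** *The Legendre transform of $\Lambda$ satisfies $\Lambda^*\ge\frac4{27}\hat V$.*

*Proof.* An integrable log-concave function decays exponentially, so the domain of $\Lambda$ is open. As $\tilde\mu$ has full support, $\nabla\Lambda$ is a diffeomorphism from that domain onto $\mathbb R^n$ [17, Ch. 9]. Fix $z\in\mathbb R^n$ and put $a=\nabla\Lambda^*(z)$. Then $z=\tilde{\mathbb E}_ax=\tilde{\mathbb E}_a[Ca]$, and $\Lambda^*(z)$ is the relative entropy of the tilted law with respect to $\tilde\mu$.

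We first apply Lemma 3 under the tilt. Given $\tau$, the variable $y_i$ has density proportional to $e^{\beta_iy-y^2/(2c_i)}$, with mean $b_i$ and variance $c_i$. Conditioning further on $|y_i|$ shows that $\tilde{\mathbb E}_a[y_i\tanh(\beta_iy_i)\,|\,\tau]=b_i$. Consequently,

$$F(y,\beta)=y^2-\frac{y\tanh(\beta y)}{\beta},\qquad F(y,0)=0,$$

has conditional mean $b_i^2$. Comparing power series gives $\operatorname{artanh}t\ge t/(1-t^2/3)$ on $[0,1)$, so $F(y,\beta)\ge\frac13\big(y\tanh(\beta y)\big)^2$. With $\bar\rho_i=\tilde{\mathbb E}_a\rho(y_i)$, inequality (9) and the Cauchy–Schwarz inequality yield

$$a^\top z\ge z^\top Qz+\frac13\sum_i\gamma_i\frac{(K_iz)^2}{\bar\rho_i}. \tag{14}$$

We next bound the increase of the $\bar\rho_i$ caused by the tilt. Put $\Delta_i=\max\{\bar\rho_i-2/\theta_i,0\}$, $\mathscr J=\{i:\Delta_i>0\}$ and $Y=\sum_{i\in\mathscr J}\gamma_i\rho(y_i)$. The variational formula for relative entropy gives

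$$\tfrac13\tilde{\mathbb E}_aY\le\Lambda^*(z)+\log\tilde{\mathbb E}e^{Y/3}=\Lambda^*(z)+\int_0^{1/3}\mathbb E^{(u)}Y\,du.$$

Here $\mathbb E^{(u)}$ refers to $\tilde\mu$ with the weights in $\mathscr J$ multiplied by $1-u$. Proposition 3 with $\alpha=2/3$, together with (4), gives

$$\mathbb E^{(u)}\rho(y_i)\le\big(1+\tfrac{81}{16}\hat s_i\big)^{1/2}\le\frac{9\kappa}{4\theta_i}\le\frac2{\theta_i}.$$

It follows that

$$\sum_i\gamma_i\Delta_i\le3\Lambda^*(z). \tag{15}$$

Finally, for $y\in\mathbb R$ and $\phi=\varphi(\theta_iy)$,

$$\frac{y^2}{\bar\rho_i}\ge\phi y-\frac{\phi^2\bar\rho_i}{4}\ge\frac{h(\theta_iy)}{\theta_i}-\frac{\Delta_i}{4}.$$

Inserting this in (14) and using (15), we obtain, for every $z$,

$$z^\top\nabla\Lambda^*(z)+\tfrac14\Lambda^*(z)\ge\tfrac13\hat V(z).$$

Hence $\frac{d}{du}\big[u^{1/4}\Lambda^*(uz)\big]\ge\frac13u^{5/4}\hat V(z)$ for $0<u\le1$. Integration over $u$ completes the proof. ∎

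We can now state the second main theorem.

**Theorem 2.** *Let Assumption 1 hold. For $a\ne0$ and $r>0$, put $J=\min\{\hat V(x):a^\top x=r\}$ and $q=\mu\{a^\top x\ge r\}$. Then*

$$\tfrac14e^{-\pi J}\le q(1-q)\le q\le e^{-4J/27}. \tag{16}$$

*Proof.* The surjectivity used in Proposition 4, applied to the law of $a^\top x$, gives $t>0$ such that $z=\nabla\Lambda(ta)$ satisfies $a^\top z=r$. Lemma 2, symmetry and Chernoff's bound give $q\le e^{\Lambda(ta)-tr}=e^{-\Lambda^*(z)}$. Proposition 4 yields the upper bound.

For the lower bound, let $z$ attain $J$. The translate of $\mu$ by $z$ has relative entropy, with respect to $\mu$, equal to

$$\mathbb E[V(x+z)-V(x)]=\tfrac12z^\top Qz+\sum_i\gamma_i\psi_i(K_iz),\qquad \psi_i(u)=\mathbb E[h(y_i+u)-h(y_i)].$$

Each $\psi_i$ is even, with $\psi_i(0)=0$ and $|\psi_i'|\le1$. By Proposition 2, $\psi_i''\le\frac\pi2\theta_i$. Thus $\psi_i'(u)\le\frac\pi2\varphi(\theta_iu)$ for $u\ge0$, and the relative entropy is at most $\frac\pi2J$.

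The translate gives probability $1/2$ to $\{a^\top x\ge r\}$. By the data processing inequality, $-\frac12\log\big(4q(1-q)\big)\le\frac\pi2J$. ∎

The following corollaries turn (16) into sets.

**Corollary 1.** *Let Assumption 1 hold, let $a\neq0$ and $0<\varepsilon<1/2$, and put*

$$\ell_-=\frac1\pi\log\frac1{4\varepsilon(1-\varepsilon)},\qquad \ell_+=7\log\frac1\varepsilon.$$

*The half-space $\{a^\top x\le r\}$ is a PUB of violation level $\varepsilon$ if $r\ge\delta_{\mathcal S(\ell_+)}(a)$, and is not one if $r<\delta_{\mathcal S(\ell_-)}(a)$. The ratio of these thresholds is at most $\ell_+/\ell_-$, which is universally bounded for $\varepsilon\le1/4$.*

*Proof.* At $r=\delta_{\mathcal S(\ell)}(a)$, we have $J=\ell$. By (16), $q<\varepsilon$ for $\ell=\ell_+$ and $q\ge\varepsilon$ for $\ell=\ell_-$. The first two claims follow because $q$ decreases strictly in $r$ and the law of $e_t$ converges to $\mu$. Convexity gives $\mathcal S(\ell_+)\subseteq(\ell_+/\ell_-)\mathcal S(\ell_-)$. ∎

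Each threshold is the value of a second-order cone program.

**Corollary 2.** *Let Assumption 1 hold, let $P\succ0$ and $0<\varepsilon\le1/4$, and put*

$$\hat r_\varepsilon=\operatorname{Tr}(P\hat\Sigma)+\max\{x^\top Px:\hat V(x)\le\log(1/\varepsilon)\}.$$

*The ellipsoid $\mathscr E(P,r)$ is a PUB of violation level $\varepsilon$ if $r\ge C_0\hat r_\varepsilon$. It is neither a PUB nor a PRS of that level if $r<c_0\hat r_\varepsilon$. If also $A_{\mathscr J}^\top P+PA_{\mathscr J}\preceq0$ for all $\mathscr J$, it is a PRS of that level for $r\ge C_0\hat r_\varepsilon$.*

*Proof.* Put $\ell=\log(1/\varepsilon)\ge1$ and $X=P^{1/2}x$ with $x\sim\mu$. Let $R^2$ be the maximum in the statement. For a unit vector $\xi$ and $t\ge1$, convexity gives $\hat V\ge t\ell$ on the hyperplane $\{\xi^\top P^{1/2}x=tR\}$. So (16) gives $\Pr\{|\xi^\top X|\ge tR\}\le2e^{-t\ell/7}$, and hence $(\mathbb E|\xi^\top X|^\ell)^{1/\ell}\le C_0R$. Paouris' inequality for log-concave vectors [18] states that

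$$(\mathbb E|X|^\ell)^{1/\ell}\le C_0\Big(\mathbb E|X|+\sup_{|\xi|=1}(\mathbb E|\xi^\top X|^\ell)^{1/\ell}\Big).$$

Together with (12) and Markov's inequality, it gives $\mu\{x^\top Px>C_0\hat r_\varepsilon\}\le\varepsilon/2$. This proves the first claim.

Conversely, a PUB or PRS must satisfy $\mu(\mathscr E(P,r))\ge1-\varepsilon\ge3/4$. Borell's lemma [19] then gives $\mathbb E|X|^2\le C_0r$, so $r\ge c_0\operatorname{Tr}(P\hat\Sigma)$. The lower bound in (16), applied to the tangent half-spaces, gives $\mathcal S(\ell_-)\subseteq\mathscr E(P,r)$. Hence $\sqrt r\ge(\ell_-/\ell)R\ge c_0R$.

For the last claim, let $e'_t$ be a stationary solution driven by the same noise as $e_t$, with $e_0=0$. The difference $e_t-e_t'$ obeys a linear equation whose matrix stays in the convex hull of the $A_{\mathscr J}$, as in [1, Thm. 2]. Its $P$-norm is nonincreasing, so $|e_t|_P\le|e_t'|_P+|e_0'|_P$. A union bound concludes the proof after multiplying $C_0$ by four. ∎

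When $M=M^\top$, the matrix $P=W^{-1}$ satisfies the last hypothesis and (1) is reversible. Its exponential rate of convergence in $L^2(\mu)$ is then the spectral gap $\lambda=\inf_f\mathbb E[\nabla f^\top M\nabla f]/\operatorname{Var}f$. The effective contraction rate $\hat\lambda$ is the smallest eigenvalue of $-\hat A=M\hat\Sigma^{-1}$.

**Corollary 3.** *If Assumption 1 holds with $M=M^\top$, then $c_0\hat\lambda\le\lambda\le\frac\pi2\hat\lambda$.*

*Proof.* We have $\hat\lambda=\min_{a\neq0}a^\top Ma/a^\top\hat\Sigma a$. Linear test functions and (12) give the upper bound. The recently proved Kannan–Lovász–Simonovits inequality [20, Thm. 1.1], which we use only here, gives $\operatorname{Var}f\le C_0\mathbb E[\nabla f^\top\Sigma\nabla f]$ for every log-concave law with covariance $\Sigma$. The lower bound follows from $\Sigma\preceq\frac94\hat\lambda^{-1}M$. ∎

### D. Lightly Damped Discrete-Time Systems

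Under (2), the feedback changes the open-loop density only through the $m$ outputs $Kx$. In an oscillatory plant, a single actuator can damp many modes. Our bounds reach this situation because they do not depend on $m$. Consider

$$e_{k+1}=O\Big(e_k+\eta\big(Ae_k+B\varphi(Ke_k)\big)+\sqrt\eta\,w_k\Big). \tag{17}$$

This is the model of [1] with zero nominal input and state matrix $O(I+\eta A)$. The case $O=I$ corresponds to fast sampling.

**Assumption 2.** The matrix $O$ is orthogonal, and $A$ is Hurwitz and commutes with $O$. The $w_k$ are i.i.d. with zero mean and covariance $W\succ0$, and their law does not depend on $\eta$.

Let $\mathcal G$ be the closed group generated by $O$, with Haar probability $dU$, and write $\langle X\rangle=\int U^\top XU\,dU$. The *averaged diffusion* has noise covariance $\langle W\rangle$ and drift

$$\bar b(x)=Ax+\int U^\top B\varphi(KUx)\,dU.$$

**Lemma 4.** *Under Assumption 2, system (17) has a stationary law for all small $\eta$. As $\eta\to0$, any such laws converge weakly, together with their second moments, to the unique stationary law $\bar\mu$ of the averaged diffusion. This law is $\mathcal G$-invariant.*

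*Proof.* For small $\eta$, the powers of $A_\eta=O(I+\eta A)$ satisfy $\|A_\eta^k\|\le C'e^{-c'\eta k}$, with constants independent of $\eta$. The chain is Feller with bounded second moments, so a stationary law exists. In stationarity,

$$e_0=\sum_{k\ge0}A_\eta^kO\big(\eta B\varphi(Ke_{-k-1})+\sqrt\eta\,w_{-k-1}\big).$$

The input terms have a uniformly bounded sum. Split the noise into a bounded centered part and a centered part of arbitrarily small variance. Their contributions are respectively bounded in $L^4$ and small in $L^2$, uniformly in $\eta$. Hence $|e_0|^2$ is uniformly integrable.

Let $\bar\mu$ be a weak limit point. Since $e_1-Oe_0\to0$ in probability, $\bar\mu$ is $\mathcal G$-invariant. For a $\mathcal G$-invariant $f\in C_c^\infty$, Taylor expansion of $\eta^{-1}\mathbb E[f(e_1)-f(e_0)]=0$ gives $\int\mathcal Lf\,d\bar\mu=0$, where $\mathcal L$ is the generator of (1). The remainder vanishes because $\mathbb E\min\{|w_0|^2,\sqrt\eta\,|w_0|^3\}\to0$.

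By invariance, $\mathcal L$ can be replaced by the averaged generator. That generator commutes with $\mathcal G$, so the identity extends to all $f\in C_c^\infty$. Thus $\bar\mu$ is stationary [15, Thm. 4.9.17], and it is unique because $\langle W\rangle\succ0$. ∎

In this subsection, $\hat\Sigma$ denotes the solution of (3) that commutes with $O$, after replacing $B\Theta K$ by $\langle B\Theta K\rangle$ and $W$ by $\langle W\rangle$.

**Theorem 3.** *Let Assumption 2 hold, and let $\bar\Sigma$ be the covariance of the limit law $\bar\mu$. In both cases below, $\hat\Sigma$ exists and is unique.*

*a) If $K$ is given by (2), with $\Sigma_0$ computed from $\langle W\rangle$, then $\bar\Sigma$ satisfies (12). Moreover, $\bar\mu$ satisfies (16), with $\hat V(x)$ replaced by $\int\hat V(Ux)\,dU$.*

*b) Let $O$ be block diagonal, with planar rotations by angles $\omega_1,\dots,\omega_d$ such that $\omega_1,\dots,\omega_d,\pi$ are rationally independent. Let $K_{ij}$ and $B_{ji}$ be the $j$th planar blocks of $K_i$ and $B_{(i)}$. Every gain with $K_{ij}B_{ji}\le0$ for all $i,j$ satisfies $\bar\Sigma\preceq\frac{9\pi}4\hat\Sigma$.*

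*Proof.* a) By uniqueness in the Lyapunov equation, $\Sigma_0$ commutes with $O$, and so do $Q$ and $M$. Hence $\bar b=-M\nabla\bar V$ with $\bar V(x)=\int V(Ux)\,dU$, and $\bar\mu\propto e^{-\bar V}$.

Theorems 1 and 2 are statements about the triple $(Q,K,\Gamma)$. Apply them to the $mL$ rows $K_iO^k$, $0\le k<L$, with weights $\gamma_i/L$. The powers of $O$ are equidistributed in $\mathcal G$, so the potentials converge pointwise to $\bar V$. They are bounded below by $\frac12x^\top Qx$ with $Q\succ0$, so the laws and their covariances converge.

The corresponding maps $T_L$ in (5) converge pointwise to a $1/2$-contraction that commutes with conjugation by $O$. Its fixed point therefore commutes with $O$ and, as in Proposition 1, is the unique $\hat\Sigma$. The fixed points of $T_L$ satisfy $d_T(\hat\Sigma_L,\hat\Sigma)\le2d_T(T_L(\hat\Sigma),\hat\Sigma)\to0$. The functions (13) then converge locally uniformly and are uniformly coercive. So (12) and (16) pass to the limit.

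b) The group $\mathcal G$ rotates the blocks $x_j\in\mathbb R^2$ independently. The matrices $\frac12(A+A^\top)$, $\langle W\rangle$, $\bar\Sigma$ and $\hat\Sigma$ are block diagonal, with blocks $-\alpha_jI$, $W_jI$, $\sigma_j^2I$ and $\hat\sigma_j^2I$, where $\alpha_j>0$. With $\zeta_{ij}=-\frac12K_{ij}B_{ji}\ge0$, equations (3) become

$$\frac{W_j}{2\hat\sigma_j^2}=\alpha_j+\sum_i\zeta_{ij}\theta_i.$$

The contraction argument of Proposition 1 gives a unique solution.

The divergence theorem on the disc of radius $|x_j|$ gives

$$x_j^\top\bar b_j(x)=-|x_j|^2\Big(\alpha_j+\sum_i\zeta_{ij}n_{ij}(x)\Big),\qquad n_{ij}(x)=\Pr\Big\{\Big|\sum_lK_{il}\xi_l\Big|\le1\Big\}.$$

Here the $\xi_l$ are independent, $\xi_j$ is uniform on that disc, and every other $\xi_l$ is uniform on the circle of radius $|x_l|$. The sum has the law of one coordinate of the rotation-invariant vector $Z=\sum_l|K_{il}|\xi_l$. By Jensen's inequality,

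$$n_{ij}(x)=\mathbb E\,\tfrac2\pi\arcsin\min\{1,|Z|^{-1}\}\ge\mathbb E\big(1+\tfrac{\pi^2}4|Z|^2\big)^{-1/2}\ge\Big(1+\tfrac{\pi^2}4\sum_l|K_{il}|^2|x_l|^2\Big)^{-1/2}.$$

Let $t=\max_j\sigma_j^2/\hat\sigma_j^2$, and assume $t\ge1$. Under $\bar\mu$, the last bound and (4) give $\mathbb E n_{ij}^{-2}\le1+\frac{\pi^2}2t\hat s_i\le\pi t/\theta_i^2$.

The law $\bar\mu$ is that of a Gaussian vector plus a bounded one, so all its moments are finite. Itô's formula for $|x_j|^3$ yields

$$\mathbb E\Big[|x_j|^3\Big(\alpha_j+\sum_i\zeta_{ij}n_{ij}\Big)\Big]=\tfrac32W_j\,\mathbb E|x_j|.$$

Hölder's inequality gives $\mathbb E[|x_j|^3n_{ij}]\ge(\mathbb E|x_j|^2)^{3/2}(\mathbb En_{ij}^{-2})^{-1/2}$. Since $\mathbb E|x_j|^2=2\sigma_j^2$, we obtain

$$\frac{2\sigma_j^2}{\sqrt{\pi t}}\Big(\alpha_j+\sum_i\zeta_{ij}\theta_i\Big)\le\tfrac32W_j.$$

Thus $t\le\frac32\sqrt{\pi t}$, which is the claim. ∎

Part b) includes every gain $K=-B^\top P$ with $P\succ0$ commuting with $O$. Both parts concern the limit $\eta\to0$ for a fixed plant and noise law. We do not claim that the convergence is uniform over either.

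## IV. Numerical Example

We test (12) on a flow network that can be solved exactly. Tanks $1,\dots,d$ are each connected to a reservoir and to a central tank $0$ by pumps of unit capacity. Each pump reacts to its level difference with gain $c$, so the $2d$ entries of $Kx$ are $cx_j$ and $c(x_j-x_0)$. Assumption 1 holds with $Q=0$, $M=I$, $W=2I$ and $\Gamma=I/c$.

Let $c\to\infty$. The open-loop variance of $x_0$ is unbounded, while the unsaturated model predicts zero. The potential $V$ converges uniformly to $\sum_j(|x_j|+|x_j-x_0|)$, so the limiting density of $x_0$ is proportional to $(1+|x_0|)^de^{-d|x_0|}$. Two integrations by parts give

$$\Sigma_{00}=\frac1d+\frac2{d^2}\Big(1+\frac1{I_d}\Big),\qquad I_d=\int_0^\infty(1+t)^de^{-dt}\,dt\ge\sqrt{\frac{\pi}{2d}}.$$

With unit conductances, each edge of the network has effective resistance $(d+1)/(2d)$. Equations (3) are therefore solved by a common gain $\theta=N(\hat s)$ with $\theta\hat s=c(d+1)/(2d)$. As $c\to\infty$, we have $\theta^2\hat s\to2/\pi$, and

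$$\hat\Sigma_{00}=\frac2{dc\theta}\longrightarrow\frac{\pi(d+1)}{2d^2}.$$

| $d$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| $\Sigma_{00}$ | 4 | 1.4 | 0.1629 | 0.01171 |
| $\hat\Sigma_{00}$ | 3.142 | 1.178 | 0.1728 | 0.01587 |
| Ratio | 1.273 | 1.188 | 0.943 | 0.738 |

The ratio equals $4/\pi$ for $d=1$ and tends to $2/\pi$ as $d\to\infty$. This proves that the lower constant in (12) is optimal and that the best upper constant lies in $[4/\pi,9/4]$.

## V. Conclusion

For saturated diffusions with compatible feedback, $m$ effective gains determine the stationary covariance, the probabilities of unsaturated operation, and the smallest half-space and ellipsoidal ultimate bounds at violation levels up to $1/4$, all up to universal constants. In the reversible case they also determine the convergence rate. Open questions include the best upper constant in (12), the best constants in (16), asymmetric saturation, and discrete-time bounds at a fixed step size.
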